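\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\BI}{\mathcal{B}_{\mathrm I}}
\newcommand{\NI}{N_{\mathrm I}}
\newcommand{\dI}{\delta_{\mathrm I}}
\newcommand{\Did}{\Delta_{\mathrm{id}}}
\newcommand{\VLP}{V^{\mathrm{LP}}}
\newcommand{\xg}{x^N_{\mathrm{good}}}
\newcommand{\xm}{x^N_{\mathrm{mean}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lf}[1]{\|#1\|_{L^4}}

\title{A Short Analysis of Adaptive Resolving for Markov Decision Processes with Function Approximations}
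\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Markov decision process with function approximation leads to a linear program whose constraint matrix must be learned from samples. Jiang, Ye and Zong solve it by identifying an optimal basis and then resolving the corresponding linear system for $N$ rounds. For sufficiently large $N$, their main theorem bounds the objective shortfall and the constraint residuals of the mean output by an instance-dependent multiple of $(\log N)/N$. We give a short, self-contained proof for the same algorithm under the same assumptions. The resolving phase is analyzed through one recursion for a truncated fourth moment, with no stopping time, burn-in period or exponential concentration inequality. The resulting bound is $O(1/N)$, holds for every $N\ge1$, and never exceeds the original explicit bound.
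\end{abstract}

\section{Introduction}

Linear programming (LP) is a standard approach to Markov decision processes (MDPs) with very large state spaces. The value function is written as a combination of a few basis functions, and an LP chooses the weights \citep{dFVR03}. When the transition kernel is unknown, so is the constraint matrix. One then asks how many sampled transitions are needed to reach a given accuracy.

Sampling errors decay as $N^{-1/2}$. \citet{JYZ} showed that the \emph{mean} output of an adaptive resolving algorithm converges faster, at the instance-dependent rate $(\log N)/N$. Their proof, the only one we know, controls the whole trajectory of a normalized capacity process up to its first exit from a small box. We show that it suffices to bound one moment of this process at each fixed round.

\subsection{Main Results and Contributions}

We reprove the main result of \citet{JYZ} in both of its forms: conditional on finding the optimal basis (their Theorem~4) and unconditional (their Theorem~5). These are Theorems~\ref{thm:res} and~\ref{thm:main} below. Their error bound is $\Lambda R_N/N$, where $R_N$ grows like $\log N$ and $N$ must exceed an instance-dependent threshold. Ours is $\Lambda R/N$ for all $N$, with the same $\Lambda$ and a constant $R\le R_N$. Two observations shorten the proof.

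\textbf{A perturbation bound with no smallness condition}. While the normalized capacity is near its initial value, the error of a solve is at most a constant times the error of the estimated matrix. This holds even when the estimate is singular, because the algorithm keeps its iterates bounded. Early rounds and unlucky samples therefore need no separate treatment.

\textbf{Truncation in place of stopping}. We cap the deviation of the capacity process at a fixed radius. A deviation that has reached the cap cannot grow, so the dynamics outside that radius never have to be examined. The fourth moment of the capped deviation then obeys a single scalar recursion from the first round to the last.

\textbf{Comparison to \citet{JYZ}}. Their resolving analysis (Appendices G--I) uses a burn-in period, a confidence event covering every matrix entry in every round, a stopping time, and the Azuma--Hoeffding inequality with a union bound. Several conditions on $N$ make these pieces fit together. None of these appears in Appendix~\ref{app:res}, which contains our entire resolving analysis. We keep from their paper the normalized process, the small-error case of the perturbation bound, and the identity linking the mean output to the terminal capacity. For basis identification we give a condensed version of their argument and claim no new idea.

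\subsection{Related Works}

Three lines of work bear on our proof.

\textbf{Instance-dependent bounds by resolving}. Basis identification followed by resolving was used for tabular constrained MDPs by \citet{JY}, and for matrix games with noisy feedback by \citet{JZ}. Both obtain sample complexities of order $1/\epsilon$ up to logarithmic factors.

\textbf{Resolving in online resource allocation}. The martingale analysis of the normalized remaining capacity goes back to \citet{JK}. For unknown demand distributions, \citet{Jasin} proved a regret bound with logarithmic growth, and \citet{CLY} made it independent of the horizon using a stopping time and tuned high-probability events. A bound without logarithms was thus already known in that related model. Closest to our method is \citet{LY}, who derive a recursion for the second moment of a stopped capacity process in online LP. Our recursion is modeled on theirs, with truncation replacing stopping and fourth moments replacing second moments.

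\textbf{Moment inequalities}. Lemma~\ref{lem:L4} is a known inequality, whose sharp constant is $3$; see \citet{Rio} for scalars and \citet{RX} for a general form. \citet[Proposition~4.3]{HNTW} apply it step by step to products of random matrices. We include a direct proof with the constant $4$.

\section{Preliminaries}

We follow the model and notation of \citet{JYZ}. An MDP has discount factor $\gamma\in(0,1)$, costs $c(s,a)\in[0,1]$ and an unknown transition kernel $P$. Its value function is approximated with basis functions $\phi_1,\dots,\phi_{d_1}$. We fix $K$ state-action pairs, either all of them or a finite sample, and consider
\begin{equation}\label{eq:LP}
\VLP=\max_{x\in\mathbb R^{d_1}}\{r^\top x: Ax\le c\},\qquad
A_{(s,a),i}=\phi_i(s)-\gamma\,\E[\phi_i(s')\mid s,a].
\end{equation}
The vectors $c$ and $r$ are known, where $r_i=\sum_s\mu(s)\phi_i(s)$ for given state weights $\mu$.

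\begin{assumption}\label{as:model}
Each $\phi_i$ takes values in $[0,1]$. A query at $(s,a)$ returns an independent draw $s'\sim P(\cdot\mid s,a)$.
\end{assumption}

A query yields the \emph{sample row} $(\phi_i(s)-\gamma\phi_i(s'))_i$, whose mean is row $(s,a)$ of $A$. Each entry ranges over a subinterval of $[-1,1]$ of length at most $1$. Hence $A$, the sample rows and their errors all have entries in $[-1,1]$.

For a matrix, $\|\cdot\|_1$ is the operator norm induced by $\ell_1$ (the largest absolute column sum), and $\|\cdot\|_{\max}$ is the largest absolute entry. We write $|\cdot|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\Lf{X}=(\E|X|^4)^{1/4}$.

\section{Optimal Basis Identification}

A \emph{basis} is a pair $(\cI,\cJ)$ of column and row sets for which $A_{\cJ,\cI}$ is square and nonsingular. Its \emph{basic solution} vanishes outside $\cI$ and solves $A_{\cJ,\cI}x_{\cI}=c_{\cJ}$.

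The first phase averages $\NI$ sample rows per constraint to form a matrix $\widehat A$. It solves \eqref{eq:LP} with $\widehat A$ in place of $A$, by the simplex method with a fixed tie-breaking rule. The result is an optimal basis $(\cI,\cJ)$ of that LP, its basic solution $\widehat x$, and its multipliers $\widehat y\in\mathbb R^{\cJ}$, so that
\begin{equation}\label{eq:cert}
\widehat A\widehat x\le c,\qquad \widehat A_{\cJ,:}\,\widehat x=c_{\cJ},\qquad
\widehat y\ge0,\qquad \widehat A_{\cJ,:}^\top\,\widehat y=r .
\end{equation}
The next condition is Assumption~3 of \citet{JYZ}.

\begin{assumption}\label{as:reg}
LP \eqref{eq:LP} is nondegenerate, and exactly one basis $(\cI^*,\cJ^*)$ has an optimal basic solution, denoted by $x^*$. For some $\eta_{\mathrm{reg}}>0$ and $B_x<\infty$, whenever $\|\widehat A-A\|_{\max}\le\eta_{\mathrm{reg}}$, the rule above returns an optimal basis $(\cI,\cJ)$ of the perturbed LP with $A_{\cJ,\cI}$ nonsingular and $\|\widehat x\|_1\le B_x$.
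\end{assumption}

Both assumptions are in force throughout. Let $\delta_1$ be the minimum of $\max_k(Ax-c)_k$ over infeasible basic solutions $x$. Let $\delta_2$ be the minimum of $\VLP-r^\top x$ over feasible, suboptimal basic solutions. An empty minimum is $+\infty$, and as in \citet{JYZ} we suppose that $\Delta=\min\{\delta_1,\delta_2\}$ is finite. Let $M$ be the largest value of $\|A_{\cJ,\cI}^{-1}\|_1$ or $\|A_{\cJ,\cI}^{-\top}\|_1$ over all bases. Their identification margin is $\Did=\min\{\eta_{\mathrm{id}},\Delta/(2C_{\mathrm{id}})\}$, where
\begin{align*}
\eta_{\mathrm{id}}&=\min\{1,\ \eta_{\mathrm{reg}},\ 1/(2d_1M)\},\\
C_{\mathrm{id}}&=B_x\max\bigl\{1+(1+\eta_{\mathrm{id}})d_1M,\ M(2\|r\|_1+d_1\|r\|_\infty)\bigr\}.
\end{align*}
Denote by $\BI$ the event that the first phase returns $(\cI^*,\cJ^*)$. The following is their Theorem~2, which we prove in Appendix~\ref{app:basis}.

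\begin{theorem}\label{thm:basis}
If $\dI\in(0,1)$ and $\NI\ge\log(2d_1K/\dI)/(2\Did^2)$, then $\PP(\BI)\ge1-\dI$.
\end{theorem}

\section{The Resolving Algorithm}

The second phase is Algorithm~2 of \citet{JYZ}, restated as Algorithm~\ref{alg:res}. It treats $Nc_{\cJ}$ as a stock of capacity, and in each round it tries to spend an equal share of what is left. It uses a known positive constant $C\ge2\|x^*\|_1$ and the projection $\Pi$ onto the ball $\{x\in\mathbb R^{\cI}:\|x\|_1\le C\}$. We need only that $\Pi$ maps into this ball and fixes its points. The symbol $\dagger$ denotes the pseudoinverse.

\begin{algorithm}[ht]
\caption{Adaptive resolving \citep{JYZ}}\label{alg:res}
\begin{algorithmic}[1]
\State \textbf{Input:} $N$, $C$, and the basis $(\cI,\cJ)$ from the first phase.
\State Set $c^1=Nc_{\cJ}$. Form $A^0\in\mathbb R^{\cJ\times\cI}$ from one fresh sample row per constraint in $\cJ$.
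\For{$n=1,\dots,N$}
\State Set $\widehat B_n=\frac1n\sum_{t=0}^{n-1}A^t$ and $x^n=\Pi\bigl(\widehat B_n^\dagger c^n/(N-n+1)\bigr)$.
\State Form $A^n$ from fresh sample rows in the same way, and set $c^{n+1}=c^n-A^nx^n$.
\EndFor
\State \textbf{Output:} $\bar x^N=\frac1N\sum_{n=1}^Nx^n$, extended by zeros outside $\cI$.
\end{algorithmic}
\end{algorithm}

If the first phase finds no optimal basic solution, the output is $\bar x^N=0$. Thus $\|\bar x^N\|_1\le C$ in all cases.

\section{Instance-dependent Sample Complexity}

Let $B=A_{\cJ^*,\cI^*}$, let $d_2\ge1$ be its order, and let $\sigma=1/\|B^{-1}\|_1$. Conditional on $\BI$, the matrices $A^0,\dots,A^N$ are independent with mean $B$. We track the solution that round $n$ would compute, before projection, if $B$ were known:
\[
z^n=\frac{B^{-1}c^n}{N-n+1},\qquad n\in[N].
\]
Then $z^1=x^*_{\cI^*}$, and for $n<N$ the capacity update reads
\begin{equation}\label{eq:step}
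z^{n+1}=z^n+\frac{(z^n-x^n)-\xi^n}{N-n},\qquad \xi^n=B^{-1}(A^n-B)x^n .
\end{equation}
The noise $\xi^n$ is bounded and has conditional mean zero. The solve error $z^n-x^n$ is of order $n^{-1/2}$ when $z^n$ is near $z^1$. We deduce that, with $j$ rounds left, $z^n$ is far from $z^1$ with probability $O(j^{-2})$. These probabilities have a bounded sum, and the number of far rounds controls the terminal capacity $c^{N+1}$.

To state the result, define $\xg=\E[\bar x^N\mid\BI]$ and
\[
\Lambda=\max\Bigl\{\|B^{-\top}r_{\cI^*}\|_1,\ \max_{k\in[K]}\|B^{-\top}A_{k,\cI^*}^\top\|_1\Bigr\},
\qquad R=\frac{2^{19}\,C\,d_2^4}{\sigma^2}.
\]
This $\Lambda$ equals the constant of \citet{JYZ}, since $B^{-\top}r_{\cI^*}$ is their dual solution and each row $k\in\cJ^*$ contributes the value $1$.

\begin{theorem}\label{thm:res}
For every $N\ge1$,
\[
\bigl|\VLP-r^\top\xg\bigr|\le\frac{\Lambda R}{N},\qquad A\xg-c\le\frac{\Lambda R}{N}\,\one .
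\]
\end{theorem}

The proof is in Appendix~\ref{app:res}. To remove the conditioning, let $\xm=\E[\bar x^N]$ and $C_{\mathrm{fail}}=\max\{|\VLP|+\|r\|_\infty C,\ C+1\}$.

\begin{theorem}\label{thm:main}
Let $\dI$ and $\NI$ be as in Theorem~\ref{thm:basis}. For every $N\ge1$, with $\epsilon_N=\Lambda R/N+\dI C_{\mathrm{fail}}$,
\[
\VLP-r^\top\xm\le\epsilon_N,\qquad A\xm-c\le\epsilon_N\one .
\]
\end{theorem}

\begin{corollary}\label{cor:query}
Given $\epsilon>0$, take
\[
N=\Bigl\lceil\frac{\Lambda R+C_{\mathrm{fail}}}{\epsilon}\Bigr\rceil,\qquad
\dI=\frac1{2N},\qquad
\NI=\Bigl\lceil\frac{\log(4d_1KN)}{2\Did^2}\Bigr\rceil .
\]
Then $\epsilon_N\le\epsilon$. The two phases use $K\NI+d_2(N+1)$ queries on $\BI$, and never more than $K\NI+d_1(N+1)$.
\end{corollary}

Appendix~\ref{app:main} proves these two statements. Appendix~\ref{app:compare} checks that $R\le R_N$ for all $N$. Theorems~4 and~5 and Corollary~1 of \citet{JYZ} therefore follow with their original constants, and their threshold $N_{\mathrm{res}}$ can be taken to be $1$.

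\section{Concluding Remarks}

The guarantee for adaptive resolving follows from a deterministic perturbation bound and one moment recursion. The resolving analysis uses the MDP only through the fact that the sampled matrices are independent, bounded and unbiased. We have not optimized the numerical constant in $R$. Like the original theorem, our result concerns the mean output and does not assert a $1/N$ error for a single run.

\appendix

\section{Proof of Theorem~\ref{thm:basis}}\label{app:basis}

Let $D=\widehat A-A$ and $\eta=\|D\|_{\max}$. By \citet{Hoeffding}, an average of $\NI$ independent variables, each confined to an interval of length $1$, differs from its mean by more than $t$ with probability at most $2e^{-2\NI t^2}$. A union bound over the $d_1K$ entries gives $\eta\le\Did$ with probability at least $1-\dI$. We work on this event.

By Assumption~\ref{as:reg}, the returned pair $(\cI,\cJ)$ is a basis of \eqref{eq:LP}. Let $x'$ be its basic solution. The same assumption gives $\|\widehat x\|_1\le B_x$ and, applied to $A$ itself, $\|x^*\|_1\le B_x$. From \eqref{eq:cert},
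\[
A_{\cJ,\cI}(x'-\widehat x)_{\cI}=D_{\cJ,\cI}\,\widehat x_{\cI},\qquad
A_{\cJ,\cI}^\top\,\widehat y=r_{\cI}-D_{\cJ,\cI}^\top\,\widehat y .
\]
Hence $\|x'-\widehat x\|_1\le d_1MB_x\eta$ and, since $d_1M\eta\le\frac12$, also $\|\widehat y\|_1\le2M\|r\|_1$. Using \eqref{eq:cert} and $Ax^*\le c$, we obtain
\begin{align*}
Ax'-c&\le A(x'-\widehat x)-D\widehat x\le(d_1M+1)B_x\eta\,\one,\\
r^\top(x^*-x')&=\widehat y^\top(\widehat A_{\cJ,:}\,x^*-c_{\cJ})+r^\top(\widehat x-x')\\
&\le\widehat y^\top D_{\cJ,:}\,x^*+r^\top(\widehat x-x')
\le(2\|r\|_1+d_1\|r\|_\infty)MB_x\eta .
\end{align*}
Both bounds are at most $C_{\mathrm{id}}\eta<\Delta$. So $x'$ is feasible by the definition of $\delta_1$, and then optimal by the definition of $\delta_2$. Uniqueness gives $(\cI,\cJ)=(\cI^*,\cJ^*)$. \qed

\section{Proof of Theorem~\ref{thm:res}}\label{app:res}

We condition on $\BI$, write $d=d_2$, and regard $x^*$ and $\xg$ as vectors in $\mathbb R^{\cI^*}$. The vectors $z^n$ and $x^n$ are functions of $A^0,\dots,A^{n-1}$, so they are independent of $A^n$. We use two lemmas, proved at the end of this appendix.

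\begin{lemma}\label{lem:solve}
If $\|z^n\|_1\le3C/4$, then $\|z^n-x^n\|_1\le7C\|\widehat B_n-B\|_1/\sigma$.
\end{lemma}

\begin{lemma}\label{lem:L4}
Bounded random vectors $U,Y$ with $\E[Y\mid U]=0$ satisfy $\Lf{U+Y}^2\le\Lf{U}^2+4\Lf{Y}^2$.
\end{lemma}

Set $\rho=C/(4\sqrt d)$ and $\alpha=14Cd^{3/2}/\sigma$. Call round $n$ \emph{near} if $|z^n-x^*|\le\rho$, and \emph{far} otherwise. Let $\chi_n$ be the indicator that it is near. In a near round, $\|z^n\|_1\le C/2+\sqrt d\,\rho=3C/4$.

\medskip\noindent\textbf{Step 1: the recursion.}
Since $|A^t-B|\le d$, repeated use of Lemma~\ref{lem:L4} gives $\Lf{\widehat B_n-B}\le2d/\sqrt n$. Lemma~\ref{lem:solve} and the inequality $\|\widehat B_n-B\|_1\le\sqrt d\,|\widehat B_n-B|$ then give the first of the bounds
\begin{equation}\label{eq:errors}
\Lf{\chi_n(z^n-x^n)}\le\frac{\alpha}{\sqrt n},\qquad
|\xi^n|\le\|\xi^n\|_1\le\frac{dC}{\sigma}\le\frac{\alpha}{14}.
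\end{equation}
The second follows from $\|A^n-B\|_1\le d$ and $\|x^n\|_1\le C$.

Let $w^n$ be the vector $z^n-x^*$, scaled down to length $\rho$ if it is longer. For $m=N-n\ge1$, we have
\begin{equation}\label{eq:cap}
|w^{n+1}|\le\Bigl|\,w^n-\frac{\chi_n\xi^n}{m}+\frac{\chi_n(z^n-x^n)}{m}\Bigr| .
\end{equation}
Indeed, the right side equals $|z^{n+1}-x^*|$ in a near round, by \eqref{eq:step}, and it equals $\rho$ in a far round.

Put $v_n=\Lf{w^n}$ and take $L^4$ norms in \eqref{eq:cap}. The triangle inequality separates the last term, and Lemma~\ref{lem:L4} applies to the first two because $\E[\chi_n\xi^n\mid w^n]=0$. By \eqref{eq:errors} and $4/(14m)^2\le1/(m(m+1))$,
\begin{equation}\label{eq:rec}
v_1=0,\qquad v_{n+1}\le\sqrt{v_n^2+\frac{\alpha^2}{m(m+1)}}+\frac{\alpha}{m\sqrt n}.
\end{equation}

\noindent\textbf{Step 2: the number of far rounds.}
Suppose $v_n\le\alpha b/\sqrt{m+1}$ for some $b\ge1$. Since $\frac1{m+1}+\frac1{m(m+1)}=\frac1m$, the recursion gives $v_{n+1}\le\alpha\bigl(b+1/\sqrt{nm}\bigr)/\sqrt m$. By induction, for all $n\in[N]$,
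\[
v_n\le\frac{\alpha}{\sqrt{N-n+1}}\Bigl(1+\sum_{t=1}^{n-1}\frac1{\sqrt{t(N-t)}}\Bigr)\le\frac{5\alpha}{\sqrt{N-n+1}}.
\]
Here the sum is at most $4$, because its terms are at most $N^{-1/2}\bigl(t^{-1/2}+(N-t)^{-1/2}\bigr)$.

Let $T=(5\alpha/\rho)^2=(280d^2/\sigma)^2$. A far round has $|w^n|=\rho$, so by Markov's inequality round $n$ is far with probability at most $v_n^4/\rho^4\le T^2/(N-n+1)^2$. The number $Z$ of far rounds therefore satisfies
\[
\E Z\le\sum_{j=1}^N\min\{1,T^2/j^2\}\le\int_0^\infty\min\{1,T^2/t^2\}\,\mathrm{d}t=2T .
\]

\noindent\textbf{Step 3: the mean output.}
Fix a sample path. Round $1$ is near, so there is a last near round $\ell$, and $N-\ell\le Z$. The entries of $B$ and of every $A^n$ lie in $[-1,1]$. Hence $\|c^\ell\|_\infty=(N-\ell+1)\|Bz^\ell\|_\infty\le(N-\ell+1)C$, and each of the remaining $N-\ell+1$ updates changes each coordinate by at most $C$. Thus $\|c^{N+1}\|_\infty\le2C(Z+1)$ on every path, and
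\[
\E\|c^{N+1}\|_\infty\le2C(2T+1)\le5CT\le R .
\]
Taking expectations in $c^{N+1}=NBx^*-\sum_{n=1}^NA^nx^n$ gives $x^*-\xg=B^{-1}\E[c^{N+1}]/N$. For every $g\in\mathbb R^{\cI^*}$, it follows that
\[
|g^\top(x^*-\xg)|\le\|B^{-\top}g\|_1\,\frac RN .
\]
The choice $g=r_{\cI^*}$ proves the objective bound. The choices $g=A_{k,\cI^*}^\top$, together with the feasibility of $x^*$, prove the constraint bounds. \qed

\subsection{Proof of Lemma~\ref{lem:solve}}

Let $F=B^{-1}(\widehat B_n-B)$. Since $\|F\|_1\le\|\widehat B_n-B\|_1/\sigma$, it suffices to show $\|z^n-x^n\|_1\le7C\|F\|_1$. If $\|F\|_1>1/4$, this follows from $\|z^n\|_1+\|x^n\|_1\le7C/4$.

Otherwise $\|(I+F)u\|_1\ge\frac34\|u\|_1$ for all $u$, so $\widehat B_n=B(I+F)$ is invertible. The vector to be projected in round $n$ is then $(I+F)^{-1}z^n$, whose $\ell_1$ norm is at most $\frac43\|z^n\|_1\le C$. The projection fixes it. Hence $z^n-x^n=Fx^n$, which has $\ell_1$ norm at most $C\|F\|_1$. \qed

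\subsection{Proof of Lemma~\ref{lem:L4}}

Square the identity $|U+Y|^2=|U|^2+2\langle U,Y\rangle+|Y|^2$. Using $|\langle U,Y\rangle|\le|U||Y|$ and $2|U||Y|^3\le|U|^2|Y|^2+|Y|^4$, we get
\[
|U+Y|^4\le|U|^4+4|U|^2\langle U,Y\rangle+8|U|^2|Y|^2+3|Y|^4 .
\]
The second term has mean zero. With $u=\Lf{U}$ and $y=\Lf{Y}$, the Cauchy--Schwarz inequality gives $\E|U+Y|^4\le u^4+8u^2y^2+3y^4\le(u^2+4y^2)^2$. \qed

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:query}}\label{app:main}

Since $\|\bar x^N\|_1\le C$, the shortfall $\VLP-r^\top\bar x^N$ and all coordinates of $A\bar x^N-c$ are at most $C_{\mathrm{fail}}$ on every sample path. Their means conditional on $\BI$ are at most $\Lambda R/N$ by Theorem~\ref{thm:res}, and $\BI$ fails with probability at most $\dI$ by Theorem~\ref{thm:basis}. Their unconditional means are therefore at most $\epsilon_N$.

The parameters in the corollary meet the condition of Theorem~\ref{thm:basis} and give $\epsilon_N\le(\Lambda R+C_{\mathrm{fail}})/N\le\epsilon$. The first phase makes $K\NI$ queries. The second makes $N+1$ queries for each row in $\cJ$. There are at most $d_1$ such rows, and exactly $d_2$ on $\BI$. \qed

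\section{Comparison with the Original Constants}\label{app:compare}

The constant of \citet{JYZ} is
\[
R_N=C_c\Bigl(\Bigl\lceil\frac{16d_2^2\log(2Nd_2)}{\sigma^2}\Bigr\rceil+d_2G+\frac32\Bigr),
\qquad G=\frac{2e^{-\theta}}{(1-e^{-\theta})^2},
\]
where $\nu=\sigma C/(8d_2)$, $\theta=\nu^2/(16(1+2C)^2)$ and $C_c=2\|c_{\cJ^*}\|_\infty+\nu+1+2C$.

Any column $u$ of $B^{-1}$ satisfies $1=\|Bu\|_\infty\le\|u\|_1$, so $\sigma\le1$. Therefore $\theta\le2^{-12}\sigma^2/d_2^2\le2^{-12}$, and $G\ge\theta^{-2}\ge2^{24}d_2^4/\sigma^4$. Since $C_c\ge2C$, we conclude that for every $N\ge1$,
\[
R_N\ge C_c\,d_2\,G\ge\frac{2^{25}\,C\,d_2^5}{\sigma^4}\ge R .
\]
Their query bound uses a constant $C_{\mathrm{inst}}\ge\Lambda C_cd_2G+C_{\mathrm{fail}}$. By the same inequality, it is at least the constant $\Lambda R+C_{\mathrm{fail}}$ of Corollary~\ref{cor:query}.

\end{document}
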